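\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\e{\mathbf{e}}
\def\X{\mathcal{X}}\def\Y{\mathcal{Y}}\def\T{\mathcal{T}}\def\N{\mathcal{N}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\KL{\mathrm{KL}}\def\Reg{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Universal Small-Loss Regret without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-loss bounds in online convex optimization replace the horizon $T$ by the cumulative loss $L_T$ of the best decision. For exp-concave and strongly convex functions, the known bounds that are logarithmic in $L_T$, including those of the one-projection universal algorithm of \citet{yang24}, need the gradient to vanish with the loss. This fails at kinks. Even for smooth functions it fails on the boundary of the domain, which is where projections matter. In this paper, we determine the minimax small-loss regret of both classes without this condition. For $G$-Lipschitz functions on a $d$-dimensional domain of diameter $D$, let $N=\min\{T,\,d+\sqrt d\,L_T/(GD)\}$. Up to absolute constants, the optimal regret of deterministic first-order learners is $\frac d\alpha\ln(1+\alpha GD\sqrt N/d)$ for $\alpha$-exp-concave functions and $\frac{G^2}\lambda\ln(1+\lambda D\sqrt N/G)$ for $\lambda$-strongly convex functions. These are the worst-case rates with $T$ replaced by $N$. One algorithm attains both, up to an additive doubly logarithmic overhead, with one subgradient and one projection per round and no knowledge of the curvature or of $L_T$. A variant that only solves quadratic problems over a ball also has regret logarithmic in $N$. Finally, we show that the dimension cannot be removed from the strongly convex rate even for smooth functions that are non-negative on the domain.
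\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $\x_t$ in a convex domain $\X\subseteq\R^d$ in each round $t\in[T]$. It then pays $f_t(\x_t)$ for a convex function $f_t$ and receives a subgradient $\nabla f_t(\x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(\x_t)-\min_{\x\in\X}\sum_{t=1}^Tf_t(\x).
\]
The classical rates are $O(\sqrt T)$ for general convex functions, $O(\frac d\alpha\log T)$ for $\alpha$-exp-concave functions, and $O(\frac1\lambda\log T)$ for $\lambda$-strongly convex functions \citep{zinkevich,hazan07}. \emph{Universal} algorithms achieve all three without being told the class, and \citet{yang24} showed that one projection onto $\X$ per round suffices for this.

Their second theorem replaces $T$ by the small-loss quantity, assuming that the functions are smooth and non-negative \emph{on $\X$}. We use the shift-invariant form of this quantity mentioned in their footnote,
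\begin{equation}\label{eq:L}
L_T=\min_{\x\in\X}\sum_{t=1}^T\Big(f_t(\x)-\min_{\X}f_t\Big),
\end{equation}
which is at most the usual one for non-negative functions. Their proof, like earlier ones, uses the self-bounding inequality $\|\nabla f\|^2\le4Hf$ for $H$-smooth functions. This inequality needs non-negativity outside $\X$ as well. Saving projections is of interest when the constraint is active, and in that situation a zero loss can come with a large gradient. This leads to our question: \emph{does regret logarithmic in $L_T$ survive when the gradient does not vanish with the loss?}

We show that it does, and that smoothness is not needed at all. The optimal rates are the worst-case rates evaluated at the \emph{effective horizon}
\begin{equation}\label{eq:N}
N=\min\Big\{T,\ d+\frac{\sqrt d\,L_T}{GD}\Big\},
\end{equation}
where $G$ is the Lipschitz constant and $D$ the diameter. For general convex functions, the corresponding rate $\sqrt d+d^{1/4}\sqrt{L_T}$ is due to \citet{sakaueB}. Our contribution concerns the two curved classes. For them, to our knowledge, the best available guarantee was the smaller of this square-root rate and the $\log T$ rate.

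Theorem~\ref{thm:main} gives a universal algorithm with one projection per round and regret $O(\frac d\alpha\log(1+N))$ and $O(\frac{G^2}\lambda\log(1+N))$, in a sharper form that tracks every parameter. Theorem~\ref{thm:eff} gives a computationally simple variant. Theorem~\ref{thm:lower} is a matching lower bound for all $d$, $T$ and $L_T$. Theorem~\ref{thm:smooth} shows that a $\log d$ term is necessary under the exact assumptions of \citet{yang24}, so their dimension-free bound needs self-bounding as a separate hypothesis. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\caption{Orders of regret, treating $G,D,\alpha,\lambda$ as constants. $N$ is defined in \eqref{eq:N}. The factor $\log\log N$ disappears when a bound on $L_T$ is given.}\label{tab}
\centering\small\smallskip
\begin{tabular}{llccc}
\toprule
Extra assumption & Method & cvx & exp-concave & str-cvx\\
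\midrule
self-bounding & \citet{wang20,yang24} & $\sqrt{L_T}$ & $d\log L_T$ & $\log L_T$\\
\midrule
none & \citet{yang24,yang26} & $\sqrt T$ & $d\log T$ & $\log T$\\
 & convex rate of \citet{sakaueB} & $\sqrt N$ & $\sqrt N$ & $\sqrt N$\\
 & Theorem~\ref{thm:main} & $\sqrt N\log\log N$ & $d\log(1+\sqrt N/d)$ & $\log N$\\
 & Theorem~\ref{thm:eff} & $\sqrt T$ & $d\log(d+N)$ & $\log N$\\
 & Theorem~\ref{thm:lower} (lower bound) & $\sqrt N$ & $d\log(1+\sqrt N/d)$ & $\log N$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:pre} contains the setting and related work. Section~\ref{sec:ideas} explains the difficulty and the ideas. Section~\ref{sec:alg} states the algorithms and theorems, Section~\ref{sec:ana} proves them, and Section~\ref{sec:con} concludes. Two routine lemmas are proved in the appendix.

\section{Preliminaries and Related Works}\label{sec:pre}

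\subsection{Preliminaries}
Norms are Euclidean, $\|\z\|_A^2=\z^\top A\z$, and $a_+=\max\{a,0\}$. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\begin{ass}[bounded domain]\label{ass:D}
$\X$ is compact and convex, contains $\mathbf 0$, and has diameter at most $D$.
\end{ass}
\begin{ass}[bounded subgradients]\label{ass:G}
Each $f_t$ is convex and $G$-Lipschitz on $\X$, and the returned subgradients have norm at most $G$.
\end{ass}

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\X$. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\X$. We take $\lambda\le G/D$ and $\alpha\le1/(GD)$ throughout; a function with a larger modulus also has these moduli. For $\x,\bu\in\X$, the two properties give, respectively,
\begin{align}
f(\x)-f(\bu)&\le\ip{\nabla f(\x)}{\x-\bu}-\tfrac\lambda2\|\x-\bu\|^2,\label{eq:sc}\\
f(\x)-f(\bu)&\le\ip{\nabla f(\x)}{\x-\bu}-\tfrac\alpha{16}\ip{\nabla f(\x)}{\x-\bu}^2.\label{eq:exp}
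\end{align}
The second follows from Lemma~3 of \citet{hazan07}, whose proof also applies to subgradients.

To treat the classes together, define the \emph{curvature scale} $S\ge1$ and the rate $\Phi_S$ by
\[
S=\begin{cases}G/(\lambda D)&\text{strongly convex},\\ d/(\alpha GD)&\text{exp-concave},\\ \infty&\text{general convex},\end{cases}
\qquad \Phi_S(n)=S\ln\Big(1+\frac{\sqrt n}S\Big),\qquad\Phi_\infty(n)=\sqrt n .
\]
The function $\Phi_S$ is increasing and concave, and $(\ln2)\min\{S,\sqrt n\}\le\Phi_S(n)\le\sqrt n$.

We need two facts about log-concave laws. Recall that linear images of such laws are log-concave.
\begin{lem}\label{lem:lc}
Let $\zeta$ be a real random variable with a log-concave density and standard deviation $\sigma$. (a) Its density is at most $1/\sigma$. (b) If $\E\zeta=0$ and $\sigma\le1/2$, then $\ln\E e^\zeta\le6\sigma^2$.
\end{lem}
Part (a) is Lemma~5.5 of \citet{lv}. Their Lemma~5.7 gives $\Pr(|\zeta|>a\sigma)\le e^{1-a}$ when $\E\zeta=0$. Hence $\E|\zeta|^j\le e\,j!\,\sigma^j$, and $\E e^\zeta\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2$, which proves (b).

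\subsection{Universal Algorithms}
MetaGrad \citep{metagrad} runs experts on quadratic surrogate losses and averages them with weights tilted by their learning rates. \citet{wang19} added experts for strongly convex functions, and \citet{zhang22} aggregated general experts through a second-order bound. \citet{mhammedi} and \citet{yang24} moved the experts to a ball using the reduction of \citet{co18}, which leaves one projection onto $\X$ per round. Recently, \citet{yang26} obtained the three worst-case rates with a single learner. We keep the two-layer structure and the reduction, and change the experts.

\subsection{Small-Loss and Horizon-Free Algorithms}
Under self-bounding, small-loss bounds were proved by \citet{srebro} for convex functions, by \citet{orabona12} for exp-concave functions, and by \citet{wang20} for all three classes at once.

Without self-bounding, horizon-free guarantees grew out of contextual search and online inverse optimization. \citet{liu21} keep one potential per scale and select a scale by a width test. \citet{plps} use log-concave densities to tolerate corruptions. For inverse optimization, \citet{dewa} obtained regret $O(d)$ by hedging over scales, and \citet{cai} obtained it by a self-normalized metric update. The optimal order $\sqrt d$ was reached by \citet{sakaueA}, and efficiently by \citet{gupta}. The closest work to ours is \citet{sakaueB}, which gives minimax-optimal small-loss regret for nonsmooth convex functions. We borrow multiple scales, density updates and self-normalization from this literature. What we add is a way to make them work together with curvature.

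\section{Technical Challenge and Our Key Ideas}\label{sec:ideas}

\subsection{Technical Challenge}
\paragraph{Failure of Self-Bounding.} The function $f(x)=x+x^2/2$ is smooth, strongly convex and non-negative on $[0,1]$, yet $f(0)=0$ and $f'(0)=1$. Standard analyses bound the regret on curved functions by $\sum_th_t$, where $h_t=\g_t^\top A_t^{-1}\g_t$, the vector $\g_t$ is the gradient, and $A_t$ is the accumulated curvature. If this $f$ is repeated, then $L_T=0$, while $\sum_th_t$ is of order $\log T$.

\paragraph{Failure of a Roundwise Minimum.} Suppose one could charge each round the smaller of $h_t$ and the learner's loss. Both can be of order $1/t$ in every round. The total charge is then as large as the learner's total loss, and we need its logarithm.

\subsection{Key Ideas}
\paragraph{Algorithm Design.} Let $r_t$ be the linearized regret of round $t$. For a small-loss bound it suffices to control $\sum_t(r_t-\eta|r_t|)$, because the absolute values cost only about $\eta L_T$ in the end. As a function of the comparator, $\eta|r_t|$ has a kink, and the kink penalizes any distribution that is spread out along $\g_t$. Each of our experts keeps a matrix $A_t$ together with log-concave densities at geometrically decreasing scales, all with the same mean. It applies the kink to the coarsest density that is wide along $\g_t$.

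\paragraph{Theoretical Analysis.} If that density is not the first one, the preceding density is narrow. The update is then so stable that the gain from the kink pays for the whole round. If it is the first one, the round costs at most $2h_t-\tau$ for a \emph{fixed} rebate $\tau>0$. Curvature makes the sum of $h_t$ over \emph{any} $m$ rounds logarithmic in $m$, whereas the rebates grow linearly in $m$. The total is therefore logarithmic in $1/\tau$, whatever the horizon. We can afford a $\tau$ that is polynomial in $1/N$.

\section{Universal Algorithms with Small-Loss Regret}\label{sec:alg}
Rescaling points and losses does not change $N$, $S$ or $\Reg_T/(GD)$. In the algorithms and their analysis we therefore take $D=1/2$ and $G=1/3$. The ball $\Y=\{\y:\|\y\|\le1/2\}$ then contains $\X$ and has diameter $1$.

\subsection{Algorithm for Minimax Small-Loss Regret}
Algorithm~\ref{alg:meta} combines the experts with the multi-rate Prod rule of \citet{gaillard14} and projects once. Its surrogate gradient $\g_t$ is that of \citet{co18} with a larger distance penalty, and $\|\g_t\|\le1$. The larger penalty absorbs the gap between $\|\y_t-\bu\|$ and $\|\x_t-\bu\|$, which \citet{yang24} identified as the obstacle for strongly convex functions.

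\begin{algorithm}[t]
\caption{Meta-algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\STATE Set $W_1^i=\pi_i$ for each expert $E^i$
\FOR{$t=1$ \TO $T$}
\STATE Receive $\y_t^i\in\Y$ from each expert and set $\y_t=\sum_i\gamma_iW_t^i\y_t^i\big/\sum_i\gamma_iW_t^i$
\STATE Play $\x_t=\Pi_\X[\y_t]$ and observe $\nabla f_t(\x_t)$
\STATE Set $\g_t=\nabla f_t(\x_t)+2G\bv_t$, where $\bv_t=(\y_t-\x_t)/\|\y_t-\x_t\|$, or $\bv_t=\mathbf 0$ if $\y_t=\x_t$
\STATE Set $b_t^i=\ip{\g_t}{\y_t-\y_t^i}$ and $W_{t+1}^i=W_t^i(1+\gamma_ib_t^i)$, and send $(\g_t,\y_t)$ to the experts
\ENDFOR
\end{algorithmic}
\end{algorithm}

An expert is specified by a quadratic form $q_t$, a rate $\gamma\le1/4$, a scale $s\ge1$, and a guess $n$ of the effective horizon. Its expert-loss is
\[
\ell_t(\y)=\ip{\g_t}{\y-\y_t}+\gamma\,q_t(\y-\y_t).
\]
The pool is listed below. The integers $j\ge2$ and $l\ge0$ range up to $\lceil\log_2T\rceil+9$, and we keep only experts with $n\ge16d$.
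\begin{center}
\begin{tabular}{lcccc}
\toprule
type & $q_t(\z)$ & $\gamma$ & $s$ & $n$\\
\midrule
strongly convex & $\|\z\|^2$ & $2^{-j}$ & $1/\gamma$ & $2^ls^2$ or $\infty$\\
exp-concave & $\ip{\g_t}{\z}^2$ & $2^{-j}$ & $d/\gamma$ & $2^ls^2$ or $\infty$\\
convex & $\ip{\g_t}{\z}^2$ & $2^{-j}$ & $\sqrt d/\gamma$ & $s^2$\\
worst-case & $\ip{\g_t}{\z}^2$ & $1/(4\sqrt T)$ & $\sqrt T$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
The prior weight is $\pi=1/(6j^2(l+1)^2)$, where a factor is dropped if the expert lacks that index. These weights sum to less than $1$. For $n<\infty$ and $k=0,\dots,K=\lceil\log_2T\rceil$, put
\begin{equation}\label{eq:par}
\theta=\frac{s^2}n\le1,\qquad\eta=\frac{s\sqrt d}n\le\frac14,\qquad\varepsilon_k=\frac{2^{-k}\theta^2}{\sqrt d},\qquad w_k=\frac{2^{15}\varepsilon_k}\eta,\qquad\tau=\eta\varepsilon_0=\frac{\theta^3}s.
\end{equation}
Experts of convex type have $\theta=1$ and $\eta=\gamma$. An expert with $n=\infty$ has $\eta=\tau=0$ and keeps no densities. Algorithm~\ref{alg:exp} gives the update.

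\begin{algorithm}[t]
\caption{Expert $E^i$}\label{alg:exp}
\begin{algorithmic}[1]
\STATE Set $\y_1^i=\mathbf 0$, $A_1=2sI$, and $p_{1,k}=\N(\mathbf 0,(\varepsilon_k^2+1/d)I)$ for $k=0,\dots,K$
\FOR{$t=1$ \TO $T$}
\STATE Submit $\y_t^i$ and receive $(\g_t,\y_t)$
\STATE Call $k$ \emph{wide} if $\ip{\g_t}{\z}$ has standard deviation above $32\varepsilon_k$ under $\z\sim p_{t,k}$
\STATE For the smallest wide index $k=k_t$, if any, set $\tilde p_k(\z)\propto p_{t,k}(\z)\exp(-\eta|\ip{\g_t}{\z-\y_t}|/w_k)$; for all other $k$, set $\tilde p_k=p_{t,k}$
\STATE Let $\Lambda_k(\xi)=\ln\E_{\z\sim\tilde p_k}e^{\ip{\xi}{\z}}$, with convex conjugate $\Lambda_k^*$, and let $\y_{t+1}^i$ minimize over $\Y$
\[J_t(\y)=\ell_t(\y)+\tfrac12\|\y-\y_t^i\|_{A_t}^2+\textstyle\sum_kw_k\Lambda_k^*(\y)\]
\STATE Set $A_{t+1}=A_t+\nabla^2\ell_t$ and $p_{t+1,k}(\z)=\tilde p_k(\z)e^{\ip{\xi_k}{\z}-\Lambda_k(\xi_k)}$, where $\xi_k=\nabla\Lambda_k^*(\y_{t+1}^i)$
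\ENDFOR
\end{algorithmic}
\end{algorithm}

To state the guarantees, fix a minimizer $\bu\in\X$ of $\sum_tf_t$ and one expert. Drop the index $i$ from $b_t^i,\gamma_i,\pi_i$, and write
\[
r_t=\ip{\g_t}{\y_t-\bu},\qquad Z_t=r_t-\eta|r_t|-\gamma\,q_t(\bu-\y_t),\qquad h_t=\g_t^\top A_t^{-1}\g_t .
\]
Note that $|r_t|\le1$, $|b_t|\le1$ and $2h_t\le1/s$. We say that the expert \emph{matches} the functions if it is of convex type, or if its type is the curved class of the functions and $s\ge12S$.

\begin{lem}[reduction]\label{lem:red}
For a matching expert with $\eta\le1/4$, we have $\Reg_T\le\big(8\eta L_T+2\sum_{t=1}^TZ_t\big)_+$. Moreover, $\sum_{t\le t'}Z_t\ge-2L_T$ for every $t'\le T$.
\end{lem}
\begin{lem}[meta-regret]\label{lem:meta}
For every expert and every $t'\le T$, we have $\sum_{t\le t'}(b_t-\gamma b_t^2)\le\gamma^{-1}\ln(1/\pi)$.
\end{lem}
\begin{lem}[expert-regret]\label{lem:expert}
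Every expert running Algorithm~\ref{alg:exp} satisfies
\[
\sum_{t=1}^TZ_t\le\sum_{t=1}^T(b_t-\gamma b_t^2)+2^{18}s+1+\sum_{t=1}^T(2h_t-\tau)_+ .
\]
\end{lem}
\begin{lem}[curvature on subsets of rounds]\label{lem:sub}
Consider an expert of strongly convex or exp-concave type with $A_t\succeq2sI+\sum_{t'<t}\nabla^2\ell_{t'}$. For every $\T\subseteq[T]$, we have $\sum_{t\in\T}2h_t\le2s\ln(1+|\T|/s^2)$.
\end{lem}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:D} and \ref{ass:G}, Algorithms~\ref{alg:meta} and \ref{alg:exp} use one subgradient and one projection onto $\X$ per round. For all three classes simultaneously, they guarantee
\[
\Reg_T=O\Big(GD\big[\Phi_S(N)+M\ln\ln(M+2)\big]\Big),\qquad M=\min\{S,\sqrt N\}.
\]
In particular, the regret is $O(\frac d\alpha\ln(1+N))$ for $\alpha$-exp-concave functions and $O(\frac{G^2}\lambda\ln(1+N))$ for $\lambda$-strongly convex functions.

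If the class, its modulus and a bound $L\ge L_T$ are given, a single expert achieves $O(GD\,\Phi_S(N))$, with $L$ in place of $L_T$ in \eqref{eq:N}.
\end{thm}

\begin{rem}
For fixed curvature the overhead is at most $S\ln\ln(S+2)$, which depends on neither $T$ nor $L_T$. The algorithm never reads a function value or a minimum $\min_\X f_t$.
\end{rem}

\subsection{Efficient Algorithm for Logarithmic Small-Loss Regret}
Algorithm~\ref{alg:exp} uses exact integrals of log-concave densities, and we make no claim about its running time. The densities can be replaced by a self-normalized rank-one term in the style of \citet{cai}, at the price of a larger argument inside the logarithm.

Keep the experts with $n=\infty$ and discard the rest. For each curved type, each $j$, and each $l\ge7$ in the above range, add an expert with the same $q_t,\gamma,s,\pi$ as before, and with $R=2^l$ and $\eta=1/R$. It starts from $\y_1^i=\mathbf 0$ and $A_1=2sI$, and updates
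\begin{equation}\label{eq:eff}
\begin{gathered}
\hat\ell_t(\y)=\ell_t(\y)+a_t\ip{\g_t}{\y-\y_t}^2,\qquad a_t=\frac{\eta}{R\sqrt{h_t}+|b_t|}\quad(a_t=0\text{ if }\g_t=\mathbf 0),\\
\y_{t+1}^i=\arg\min_{\y\in\Y}\Big\{\hat\ell_t(\y)+\tfrac12\|\y-\y_t^i\|_{A_t}^2\Big\},\qquad A_{t+1}=A_t+\nabla^2\hat\ell_t.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:eff}
Under Assumptions~\ref{ass:D} and \ref{ass:G}, Algorithm~\ref{alg:meta} with this pool has regret $O(GD\sqrt T)$ for general convex functions. For exp-concave and for strongly convex functions, its regret is $O(GD\,S\ln(1+S+N))$. Each round uses one projection onto $\X$, and $O(\log^2(2T))$ matrix updates and minimizations of a convex quadratic over a ball.
\end{thm}
When $N\ge S^3$, this bound is within a constant factor of $GD\,\Phi_S(N)$.

\subsection{Lower Bounds}
A \emph{first-order} learner knows $\X$ and all parameters, and observes $f_t(\x_t)$ and $\nabla f_t(\x_t)$.

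\begin{thm}\label{thm:lower}
Fix $d,T\ge1$, $G,D>0$, $L\ge0$, and one of the three classes with its modulus. Let $N=\min\{T,d+\sqrt dL/(GD)\}$. There is a domain on which every deterministic first-order learner has $\Reg_T=\Omega(GD\,\Phi_S(N))$ for some functions in the class with $L_T\le L$. The domain and the functions satisfy Assumptions~\ref{ass:D} and \ref{ass:G}.

For exp-concave functions, the bound also holds in expectation for randomized learners that observe all of $f_t$, and the functions can be taken quadratic.
\end{thm}

\begin{rem}
For strongly convex functions, some restriction on the feedback is necessary. If $L_T=0$, a learner that sees all of $f_1$ can play its minimizer forever.
\end{rem}

The last theorem allows full feedback and assumes smoothness. Let $\mathcal H_d=\sum_{j\le d}1/j$.

\begin{thm}\label{thm:smooth}
Let $T\ge d$ and $L>0$. There are a domain and a distribution over sequences of functions, satisfying Assumptions~\ref{ass:D} and \ref{ass:G} with $D=3$ and $G=4$, with the following properties. Each $f_t$ is non-negative on $\X$ and has Hessian $I$, and $\min_\X\sum_tf_t\le L$. Every randomized learner that observes all of $f_t$ has
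\[
\E\,\Reg_T\ge\tfrac12\min\big\{\mathcal H_d,\sqrt{2L\mathcal H_d}\big\}.
\]
\end{thm}

\begin{rem}
Take $T=d\ge2$ and $L=\ln d$. The regret is then at least $\frac12\ln d$. On these instances, Theorem~2 of \citet{yang24}, as stated in the May 2024 version, would give order $\log\log d$, even counting its $\log\log T$ terms. Their Assumption~3 must therefore be strengthened so that self-bounding holds, for example to smoothness and non-negativity on $\R^d$. Their worst-case theorem is not affected.
\end{rem}

\section{Analysis}\label{sec:ana}
We prove Lemmas~\ref{lem:red} and \ref{lem:expert} and then the four theorems. Lemmas~\ref{lem:meta} and \ref{lem:sub} are proved in Appendix~\ref{app}.

\subsection{Proof of Lemma~\ref{lem:red}}
Let $\rho_t=f_t(\x_t)-f_t(\bu)$, $a=\ip{\nabla f_t(\x_t)}{\x_t-\bu}$ and $\delta=\|\y_t-\x_t\|$. Since $\mathbf 0\in\X$, we have $\delta\le1/2$. The optimality condition of the projection gives $\ip{\bv_t}{\y_t-\bu}\ge\delta$. Hence
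\begin{equation}\label{eq:slack}
r_t\ge a-G\delta+2G\delta=a+\delta/3\ge\rho_t .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\rho_t-2\eta|\rho_t|\le Z_t .
\end{equation}

For the convex type, $\gamma=\eta$ and $r_t^2\le|r_t|$, so $Z_t\ge r_t-2\eta|r_t|$. The map $z\mapsto z-2\eta|z|$ is increasing, and \eqref{eq:slack} gives the claim.

For the curved types, we first show that
\begin{equation}\label{eq:curv}
\rho_t\le r_t-2\gamma\,q_t(\bu-\y_t).
\end{equation}
In the strongly convex case, $\gamma\le1/(12S)$ and $\lambda/2=1/(3S)$. Thus
\[
2\gamma\|\y_t-\bu\|^2\le4\gamma\delta^2+4\gamma\|\x_t-\bu\|^2\le\delta/3+\tfrac\lambda2\|\x_t-\bu\|^2,
\]
and \eqref{eq:curv} follows from \eqref{eq:sc} and \eqref{eq:slack}. In the exp-concave case, $\alpha=6d/S$ and $S\ge d$, so $2\gamma\le d/(6S)\le\min\{\alpha/16,1/6\}$. The map $z\mapsto z-2\gamma z^2$ is therefore increasing on $(-\infty,1]$. By \eqref{eq:exp}, $\rho_t\le a-2\gamma a^2\le r_t-2\gamma r_t^2$, which is \eqref{eq:curv}. This monotonicity step is from \citet{mhammedi}.

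Now apply $z\mapsto z-\eta|z|$ to both sides of \eqref{eq:curv}. Its slope is at least $1/2$ everywhere, so $\rho_t-\eta|\rho_t|\le Z_t$. This proves \eqref{eq:claim}.

Finally, $(-\rho_t)_+\le f_t(\bu)-\min_\X f_t$, so $\sum_t(-\rho_t)_+\le L_T$. The left side of \eqref{eq:claim} equals $(1-2\eta)\rho_t-4\eta(-\rho_t)_+$, and summing gives the first statement. It is also at least $-2(-\rho_t)_+$, which gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:expert}}
By induction, every density in Algorithm~\ref{alg:exp} is a Gaussian density times $e^{-V}$, where $V$ is convex and Lipschitz. It is therefore log-concave, and all divergences below are finite. Each $\Lambda_k$ is smooth, strictly convex and superlinear. Consequently $\Lambda_k^*$ is finite and differentiable, and $\nabla\Lambda_k^*$ is the inverse of $\nabla\Lambda_k$. In particular, every $p_{t,k}$ has mean $\y_t^i$. Also, $\Lambda_k^*\ge0$ because $\Lambda_k(\mathbf 0)=0$.

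Let $\nu_k=\N(\bu,\varepsilon_k^2I)$, and define the potential
\[
P_t=\tfrac12\|\bu-\y_t^i\|_{A_t}^2+\sum_kw_k\KL(\nu_k\,\|\,p_{t,k})\ge0 .
\]

\paragraph{Step 1: the initial potential.} Since $\|\bu\|\le1$,
\[
\KL(\nu_k\|p_{1,k})=\frac d2\ln\big(1+4^k\theta^{-4}\big)+\frac{\|\bu\|^2-1}{2(\varepsilon_k^2+1/d)}\le d\big(k+1+2\ln(1/\theta)\big).
\]
By \eqref{eq:par}, $w_k=2^{15-k}\theta s/d$. Summing over $k$ and using $\theta(1+\ln(1/\theta))\le1$, we get $P_1\le s/4+2^{17}s\le2^{18}s$.

\paragraph{Step 2: the gain from the kink.} Let $k=k_t$. This index is wide, so Lemma~\ref{lem:lc}(a) shows that $|\ip{\g_t}{\z-\y_t}|\ge8\varepsilon_k$ with probability at least $1/2$ under $p_{t,k}$. Put $x=8\eta\varepsilon_k/w_k\le1$. The normalizing constant of $\tilde p_k$ is at most $(1+e^{-x})/2\le e^{-x/4}$. Also, $\E_{\nu_k}|\ip{\g_t}{\z-\y_t}|\le|r_t|+\varepsilon_k$. Therefore
\[
w_k\KL(\nu_k\|\tilde p_k)\le w_k\KL(\nu_k\|p_{t,k})+\eta(|r_t|+\varepsilon_k)-2\eta\varepsilon_k .
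\]
Let $\Gamma_t=\eta\varepsilon_{k_t}$, or $\Gamma_t=0$ if no index is wide. In both cases,
\begin{equation}\label{eq:kink}
\sum_kw_k\KL(\nu_k\|\tilde p_k)\le\sum_kw_k\KL(\nu_k\|p_{t,k})+\eta|r_t|-\Gamma_t .
\end{equation}

\paragraph{Step 3: moving the common mean.} Write $\y^+=\y_{t+1}^i$. By the definition of $p_{t+1,k}$,
\[
\KL(\nu_k\|\tilde p_k)-\KL(\nu_k\|p_{t+1,k})=\ip{\xi_k}{\bu}-\Lambda_k(\xi_k)=\Lambda_k^*(\y^+)+\ip{\nabla\Lambda_k^*(\y^+)}{\bu-\y^+}.
\]
The quadratic part of $J_t$ has Hessian $A_{t+1}$. Expanding it around $\y^+$ gives
\begin{equation}\label{eq:move}
\ell_t(\bu)+\tfrac12\|\bu-\y_t^i\|_{A_t}^2+\sum_kw_k\KL(\nu_k\|\tilde p_k)=J_t(\y^+)+\ip{\nabla J_t(\y^+)}{\bu-\y^+}+P_{t+1}.
\end{equation}
The inner product is non-negative, because $\y^+$ minimizes $J_t$ over $\Y$ and $\bu\in\Y$. Since $Z_t=-\ell_t(\bu)-\eta|r_t|$, combining \eqref{eq:kink} and \eqref{eq:move} yields
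\begin{equation}\label{eq:step}
Z_t\le P_t-P_{t+1}-J_t(\y^+)-\Gamma_t .
\end{equation}

\paragraph{Step 4: the cost of a round.} Let $\Delta=\ip{\g_t}{\y^+-\y_t^i}$ and $c=1-2\gamma b_t\in[\frac12,\frac32]$. Every type has $q_t(\z)\ge\ip{\g_t}{\z}^2$, so
\begin{equation}\label{eq:lin}
\ell_t(\y^+)\ge(\Delta-b_t)+\gamma(\Delta-b_t)^2\ge-b_t+\gamma b_t^2+c\Delta .
\end{equation}
Hence $-J_t(\y^+)\le b_t-\gamma b_t^2+C_t$, where
\[
C_t=-c\Delta-\tfrac12\|\y^+-\y_t^i\|_{A_t}^2-\sum_kw_k\Lambda_k^*(\y^+).
\]
Dropping the last sum gives $C_t\le c^2h_t/2\le\frac98h_t$. This suffices when $n=\infty$ or $\g_t=\mathbf 0$.

Otherwise, consider an index $k$ that is not wide. Then $\tilde p_k=p_{t,k}$ has mean $\y_t^i$. Under this law, $\zeta=-c\ip{\g_t}{\z-\y_t^i}/w_k$ is centered and has standard deviation at most $48\varepsilon_k/w_k\le1/2$. Take $\xi=-c\g_t/w_k$ in the definition of $\Lambda_k^*$ and apply Lemma~\ref{lem:lc}(b):
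\begin{equation}\label{eq:narrow}
C_t\le-c\Delta-w_k\Lambda_k^*(\y^+)\le w_k\ln\E e^\zeta\le\frac{6\cdot48^2\varepsilon_k^2}{w_k}\le\frac{\eta\varepsilon_k}2 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $k_t\ge1$, then \eqref{eq:narrow} with $k=k_t-1$ gives $C_t-\Gamma_t\le0$.
\item If no index is wide, then \eqref{eq:narrow} with $k=K$ gives $C_t\le1/T$.
\item If $k_t=0$, then $C_t-\Gamma_t\le2h_t-\tau$.
\end{itemize}
In every case, $C_t-\Gamma_t\le(2h_t-\tau)_++1/T$. Summing \eqref{eq:step} over $t$ and using Step~1 proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:meta} and \ref{lem:expert} give, for every expert,
\begin{equation}\label{eq:total}
\sum_tZ_t\le\frac{\ln(1/\pi)}\gamma+O(s)+\sum_t(2h_t-\tau)_+ .
\end{equation}
If $N<T$, then $N\ge d$ and $\sqrt dL_T\le N$.

\subsubsection{Analysis for $\sqrt N\le24S$}
This case includes general convex functions. Here $\sqrt N\le24M$, so it suffices to prove the bound $O(\sqrt N(1+\ln\ln(N+2)))$.

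If $N=T$, use the worst-case expert. By \eqref{eq:slack}, $\Reg_T\le\sum_tZ_t+\gamma T$. Since $2h_t\le1/s$, inequality \eqref{eq:total} shows that this is $O(\sqrt T)$.

If $N<T$, use the convex expert with the least $j\ge2$ such that $n=4^jd\ge N$. Then $n\le16N$, so $1/\gamma\le s\le4\sqrt N$. Also, $\eta L_T=\sqrt dL_T/\sqrt n\le\sqrt N$. The last sum in \eqref{eq:total} vanishes, because $\tau=1/s\ge2h_t$. Since $\ln(1/\pi)=\ln(6j^2)$ and $4^j\le16N$, Lemma~\ref{lem:red} gives the bound.

\subsubsection{Analysis for $\sqrt N>24S$}
Here $M=S$. Use the type of the functions, and choose $j$ so that $12S\le s<24S$. Such a $j$ is in the pool, since $s<\sqrt T$ and $2^j\ge12$. This expert matches.

If $N=T$, take $n=\infty$. Then $\eta=0$, and Lemma~\ref{lem:sub} bounds the last sum in \eqref{eq:total} by $2s\ln(1+N/s^2)$.

If $N<T$, take $n=2^ls^2\in[16N,32N)$, which is in the pool. Then $\eta L_T=s\sqrt dL_T/n\le s$. Apply Lemma~\ref{lem:sub} to $\T=\{t:2h_t>\tau\}$, and put $x=|\T|/s^2$. Since $\tau|\T|=s\theta^3x$,
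\[
\sum_t(2h_t-\tau)_+\le s\big(2\ln(1+x)-\theta^3x\big)\le s\big(1+6\ln(1/\theta)\big).
\]
The second inequality is $\ln z\le z-1$ applied to $z=\theta^3(1+x)/2$. Here $1/\theta=2^l<32N/s^2$.

In both subcases $1/\gamma\le s$, $\ln j=O(1+\ln\ln(S+2))$, and, when $l$ is present, $\ln(l+1)=O(\ln(1+N/s^2))$. Lemma~\ref{lem:red} gives
\[
\Reg_T=O\big(s\ln(1+N/s^2)+s\ln\ln(S+2)\big)=O\big(\Phi_S(N)+S\ln\ln(S+2)\big).
\]

If the class, its modulus and $L$ are known, the expert chosen above can be run alone with $\pi=1$. This removes the term $\ln(1/\pi)/\gamma$, which was the only source of the overhead. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}
The experts with $n=\infty$ are unchanged. They give the $O(\sqrt T)$ bound, and they give the curved bound when $24S\ge\sqrt T$ or $N=T$. In the remaining case, choose the expert of the correct type with $s\in[12S,24S)$ and $R\in[128(N+s),256(N+s))$. It is in the pool because $R<512T$.

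Let $P_t=\frac12\|\bu-\y_t^i\|_{A_t}^2$. If $P_t\le R^2/2$, then $|r_t|\le|b_t|+R\sqrt{h_t}$ by Cauchy--Schwarz, so $a_tr_t^2\le\eta|r_t|$. Repeat \eqref{eq:move} with $\hat\ell_t$ and no densities, and use \eqref{eq:lin}. Whenever $P_t\le R^2/2$, we obtain
\begin{equation}\label{eq:effstep}
Z_t\le P_t-P_{t+1}+b_t-\gamma b_t^2+C_t,\qquad C_t=-c\Delta-\frac{\Delta^2}{2h_t}-a_t(\Delta-b_t)^2 ,
\end{equation}
with $C_t=0$ if $\g_t=\mathbf 0$. The first two terms of $C_t$ sum to at most $\frac98h_t$.

Put $B=32dR^2\le R^3$ and $k_0=\lceil4\log_2B\rceil$. We bound $\sum_t(C_t)_+$ by splitting the rounds with $\g_t\ne\mathbf 0$ into three groups. This step does not use the condition on $P_t$.

\paragraph{(i) $\sqrt{h_t}>2^{-k_0}$.} Let $m$ be the number of these rounds. Lemma~\ref{lem:sub} gives $2m4^{-k_0}\le2s\ln(1+m/s^2)\le2\sqrt m$. Thus $m\le16^{k_0}\le16B^{16}$. By the same lemma, these rounds contribute at most $2s\ln(1+m)\le34s\ln B$.

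\paragraph{(ii) $\sqrt{h_t}\le2^{-k_0}$ and $|b_t|\ge R\sqrt{h_t}$.} Here $C_t\le0$. This is immediate if $|\Delta|\ge3h_t$. Otherwise $|\Delta|\le|b_t|/2$. Since $a_t\ge1/(2R|b_t|)$, we then have
\[
a_t(\Delta-b_t)^2\ge|b_t|/(8R)\ge\sqrt{h_t}/8\ge\tfrac98h_t .
\]

\paragraph{(iii) $\sqrt{h_t}\le2^{-k_0}$ and $|b_t|<R\sqrt{h_t}$.} For $k\ge k_0$, let $m_k$ count such rounds with $2^{-k-1}<\sqrt{h_t}\le2^{-k}$. Each adds at least $2^kR^{-2}\g_t\g_t^\top$ to $A_t$. Form the matrix that starts at $2sI$ and receives only these terms. It is dominated by $A_t$, so each such round multiplies its determinant by at least $1+2^{-k}/(4R^2)$. Therefore
\[
\frac{2^{-k}m_k}{8R^2}\le d\ln(1+2^km_k)\le4d\,(2^km_k)^{1/4},
\]
which gives $m_k\le B^{4/3}2^{5k/3}$. These rounds contribute at most
\[
\sum_{k\ge k_0}2\cdot4^{-k}m_k\le2B^{4/3}\sum_{k\ge k_0}2^{-k/3}<10 .
\]

We now show $P_t\le R^2/2$ by induction. It holds for $P_1\le s/4$. Suppose it holds through round $t'$. Sum \eqref{eq:effstep} and apply Lemma~\ref{lem:meta}, with $1/\gamma\le s$ and $1/\pi\le R^3$:
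\[
P_{t'+1}+\sum_{t\le t'}Z_t\le s/4+3s\ln R+34s\ln B+10\le108s\ln R .
\]
By Lemma~\ref{lem:red}, $P_{t'+1}\le108s\ln R+2L_T\le R\ln R\le R^2/2$, which completes the induction. Taking $t'=T$ and applying Lemma~\ref{lem:red} again gives
\[
\Reg_T\le8L_T/R+216s\ln R=O(S\ln(1+S+N)).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof we normalize $G=D=1$. Each construction has $n\le T$ active rounds and a comparator $\bu$. After round $n$ we use $f_t=\frac\lambda2\|\cdot-\bu\|^2$ for the strongly convex class and $f_t=0$ otherwise. These rounds add nothing to the shifted loss of $\bu$ and do not reduce the regret against it.

Given $n$, put $\mu=\max\{1/S,1/\sqrt n\}\le1$. Checking the two possible values of $\mu$ shows that
\begin{equation}\label{eq:sum}
\sum_{t=1}^n\frac\mu{1+\mu^2(t-1)}\ge\frac{\ln(1+\mu^2n)}\mu\ge(\ln2)\,\Phi_S(n).
\end{equation}

\subsubsection{Instances with $L_T=0$}
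We show that the regret can be forced to be $\Omega(\Phi_S(\min\{T,d\}))$.

For exp-concave and general convex functions, we adapt the coordinate construction of \citet{sakaue25}. Let $n=\min\{T,d\}$, $a=1/(2\sqrt n)$ and $\X=[-a,a]^n\times\{0\}^{d-n}$. Draw independent uniform signs $\chi_t$, and set
\[
f_t(\x)=\psi(a-\chi_tx_t),\qquad\psi(z)=z/4+z^2/8,
\]
where $x_t$ is the $t$-th coordinate of $\x$. On $[0,1]$ we have $\psi\ge0$ and $(\psi')^2\le1/4=\psi''$, so $f_t$ is $1$-exp-concave. The point with coordinates $a\chi_t$ has zero loss. Any learner has expected total loss at least $na/4=\sqrt n/8$.

For strongly convex functions and $d=1$, take $\X=[-\frac12,\frac12]$ and $f_t(x)=(x-u)^2/2$, where $u$ is the endpoint farther from the first decision. The regret is at least $1/8$.

For $d\ge2$, we use a resisting oracle in the manner of \citet{ny}. Let $n=\min\{T,\lfloor d/2\rfloor\}$, and let $\X$ be the ball of radius $1/4$. After seeing $\x_t$, choose a unit vector $\e_t$ orthogonal to $\x_1,\dots,\x_t$ and $\e_1,\dots,\e_{t-1}$. Define
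\[
a_j=\frac\mu{4(1+\mu^2j)},\qquad\bu=\sum_{j\le n}a_j\e_j,\qquad
f_t(\x)=\frac\mu2\|\x-\bu\|^2+\big(\ip{\mu\bu_{>t}-\e_t/2}{\x-\bu}\big)_+ ,
\]
where $\bu_{>t}=\sum_{t<j\le n}a_j\e_j$ and $\bu_{\le t}=\bu-\bu_{>t}$. Comparison with an integral gives $\|\bu\|\le1/4$ and $\mu\|\bu_{>t}\|^2\le a_t/4$.

Each $f_t$ is $\mu$-strongly convex, non-negative, and zero at $\bu$. It is the maximum of two quadratics with gradients $\mu(\x-\bu)$ and $\mu(\x-\bu_{\le t})-\e_t/2$. Both have norm at most $1$ on $\X$.

By orthogonality, the inner product in $f_t(\x_t)$ equals $a_t/2-\mu\|\bu_{>t}\|^2\ge a_t/4>0$. Hence $\nabla f_t(\x_t)=\mu(\x_t-\bu_{\le t})-\e_t/2$. The value $f_t(\x_t)$ involves $\bu_{>t}$ only through its norm. The feedback can therefore be given before $\e_{t+1},\dots,\e_n$ are chosen, and a deterministic learner repeats the same run on the resulting fixed sequence. Its regret is at least $\sum_ta_t/4$. This is $\Omega(\Phi_S(n))$ by \eqref{eq:sum}, since $1+\mu^2t\le2(1+\mu^2(t-1))$.

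\subsubsection{Instances with $L_T>0$}
Let $k=\min\{d,\lfloor S^2\rfloor\}$. Then $k=d$ except possibly in the strongly convex class. Let $n$ be an integer with $k\le n\le\min\{T,\sqrt kL\}$, so that $\mu\sqrt k\le1$. We show that the expected regret can be forced to be $\Omega(\Phi_S(n))$, even with randomization and full feedback. The argument is the standard Bayesian one; see, for example, \citet{gaillard19}.

Let $a=1/(2\sqrt k)$ and $\X=[-a,a]^k\times\{0\}^{d-k}$. Draw the first $k$ coordinates of $\bu\in\X$ independently, with density proportional to $\cos^2(\pi u/a)$ on $[-a/2,a/2]$. In round $t$, draw $i_t$ uniformly from $[k]$. Draw $\chi_t\in\{\pm\frac12\}$ with $\Pr(\chi_t=\frac12)=\frac12+\mu ku_{i_t}\in[\frac14,\frac34]$. Set
\[
f_t(\x)=\tfrac\mu2\|\x\|^2-\chi_tx_{i_t}\quad\text{(strongly convex class)},\qquad
f_t(\x)=\tfrac{\mu k}2x_{i_t}^2-\chi_tx_{i_t}\quad\text{(otherwise)}.
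\]
Both functions are $1$-Lipschitz on $\X$. The first is $\mu$-strongly convex and the second is $\mu k$-exp-concave, so they belong to the required class. Each varies over $\X$ by at most $\mu/8+a\le1/\sqrt k$. Hence $L_T\le n/\sqrt k\le L$.

Given $\bu$, the expected function is $\frac\mu2\|\x-\bu\|^2$ plus a constant. The van Trees inequality \citep{gill} states that any estimator of a scalar parameter has Bayes mean squared error at least $1/(I_0+I_1)$. Here $I_0$ is the Fisher information of a smooth prior density that vanishes at the ends of its support, and $I_1$ bounds the Fisher information of the data.

Apply it to one coordinate of $\bu$, conditionally on the other coordinates and on the learner's randomness. We have $I_0=16\pi^2k$, and before round $t$ we may take $I_1=\frac{16}3\mu^2k(t-1)$. Summing over the $k$ coordinates and over rounds gives
\[
\E\,\Reg_T\ge\frac\mu2\sum_{t=1}^n\E\|\x_t-\bu\|^2\ge\frac1{320}\sum_{t=1}^n\frac\mu{1+\mu^2(t-1)}=\Omega(\Phi_S(n)).
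\]

\subsubsection{Combining the Instances}
If $N\le4d$, then $\min\{T,d\}\ge N/4$. The instances with $L_T=0$ suffice, by concavity of $\Phi_S$.

Suppose $N>4d$. Then $T\ge N$ and $\sqrt dL\ge3N/4$. Take $n=\lceil\frac N2\sqrt{k/d}\rceil$. Since $\frac N2\sqrt{k/d}>2k$, we have
\[
k\le n\le\tfrac{3N}4\sqrt{k/d}\le\min\{T,\sqrt kL\}.
\]
If $k=d$, then $n\ge N/2$ and the second construction suffices. Otherwise $S<\sqrt d$ and $k\ge S^2/2$, so $n\ge NS/(3\sqrt d)$. It follows that $\sqrt{N/3}/S\le(\sqrt n/S)(\sqrt d/S)$, and therefore
\[
\Phi_S(N/3)\le\Phi_S(n)+\Phi_S(d).
\]
One of the two constructions thus gives $\Omega(\Phi_S(N))$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
Let $\kappa=\min\{1,\sqrt{2L/\mathcal H_d}\}$, $a_j=\kappa/j$ and $\X=\prod_{j\le d}[-a_j,a_j]$. The diameter of $\X$ is at most $2\pi/\sqrt6<3$. Draw independent uniform signs $\chi_j$, and let $\bu=(\chi_ja_j)_{j\le d}$. Let $\bu_{<t}$ be $\bu$ with its coordinates $t,\dots,d$ set to zero. Define
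\[
f_t(\x)=\tfrac12\|\x-\bu_{<t}\|^2+a_t-\chi_tx_t\quad(t\le d),\qquad f_t(\x)=\tfrac12\|\x-\bu\|^2\quad(t>d).
\]
These functions have Hessian $I$. On $\X$ they are non-negative and have gradients of norm at most $4$. The loss of $\bu$ is
\[
\sum_tf_t(\bu)=\frac12\sum_{t\le d}\ \sum_{j=t}^da_j^2=\frac12\sum_{j\le d}ja_j^2=\frac{\kappa^2\mathcal H_d}2\le L .
\]
For $t\le d$, the sign $\chi_t$ is independent of $\x_t$, so $\E f_t(\x_t)\ge a_t$. Hence $\E\,\Reg_T\ge\kappa\mathcal H_d-\kappa^2\mathcal H_d/2\ge\kappa\mathcal H_d/2$. \qed

\section{Conclusion and Future Work}\label{sec:con}
Logarithmic small-loss regret needs neither smoothness nor vanishing gradients. For deterministic first-order learners, the minimax rates for exp-concave and strongly convex functions are the worst-case rates at the horizon $\min\{T,d+\sqrt dL_T/(GD)\}$. A universal algorithm with one projection per round attains them up to a doubly logarithmic overhead.

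Three questions remain. We do not know whether that overhead is necessary. Our efficient variant is shown to be optimal only when $N\ge S^3$, and an efficient algorithm covering the whole range would be useful. Finally, for smooth strongly convex functions with $L_T$ below $\log d$, there is a gap between the lower bound of Theorem~\ref{thm:smooth} and the upper bound of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem[Cai et~al.(2026)]{cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme, G.~Velegkas, and D.~Wang. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
\bibitem[Cutkosky and Orabona(2018)]{co18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem[Dewasurendra(2026)]{dewa} Dewasurendra. Preprint on multiscale reward hedging, 2026. Cited as described by Cai et al.\ (2026) and Sakaue (2026a).
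\bibitem[Gaillard et~al.(2014)]{gaillard14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Gaillard et~al.(2019)]{gaillard19} P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. In \emph{ALT}, 2019.
\bibitem[Gill and Levit(1995)]{gill} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Gupta et~al.(2026)]{gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[Hazan et~al.(2007)]{hazan07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
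\bibitem[Liu et~al.(2021)]{liu21} A.~Liu, R.~Paes Leme, and J.~Schneider. Optimal contextual pricing and extensions. In \emph{SODA}, 2021.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.
\bibitem[Mhammedi et~al.(2019)]{mhammedi} Z.~Mhammedi, W.~Koolen, and T.~van Erven. Lipschitz adaptivity with multiple learning rates in online learning. In \emph{COLT}, 2019.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Orabona et~al.(2012)]{orabona12} F.~Orabona, N.~Cesa-Bianchi, and C.~Gentile. Beyond logarithmic bounds in online learning. In \emph{AISTATS}, 2012.
\bibitem[Paes Leme et~al.(2022)]{plps} R.~Paes Leme, C.~Podimata, and J.~Schneider. Corruption-robust contextual search through density updates. In \emph{COLT}, 2022.
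\bibitem[Sakaue(2026a)]{sakaueA} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem[Sakaue(2026b)]{sakaueB} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem[Sakaue et~al.(2025)]{sakaue25} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In \emph{NeurIPS}, 2025.
\bibitem[Srebro et~al.(2010)]{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.
\bibitem[van Erven and Koolen(2016)]{metagrad} T.~van Erven and W.~Koolen. MetaGrad: multiple learning rates in online learning. In \emph{NIPS}, 2016.
\bibitem[Wang et~al.(2019)]{wang19} G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: a universal algorithm for online convex optimization. In \emph{UAI}, 2019.
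\bibitem[Wang et~al.(2020)]{wang20} G.~Wang, S.~Lu, Y.~Hu, and L.~Zhang. Adapting to smoothness: a more universal algorithm for online convex optimization. In \emph{AAAI}, 2020.
\bibitem[Yang et~al.(2024)]{yang24} W.~Yang, Y.~Wang, P.~Zhao, and L.~Zhang. Universal online convex optimization with $1$ projection per round. arXiv:2405.19705, 2024.
\bibitem[Yang et~al.(2026)]{yang26} W.~Yang, M.~Schliserman, P.~Zhao, T.~Koren, and L.~Zhang. Revisiting universal online convex optimization. arXiv:2612.49342, 2026.
\bibitem[Zhang et~al.(2022)]{zhang22} L.~Zhang, G.~Wang, J.~Yi, and T.~Yang. A simple yet universal strategy for online convex optimization. In \emph{ICML}, 2022.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Supporting Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:meta}}
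The definition of $\y_t$ gives $\sum_i\gamma_iW_t^ib_t^i=0$, so the total weight is constant and at most $1$. The weights stay positive because $|\gamma_ib_t^i|\le1/4$. Hence $\pi\prod_{t\le t'}(1+\gamma b_t)\le1$. Take logarithms and use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:sub}}
For the strongly convex type, $\nabla^2\ell_t=(2/s)I$. Thus $2h_t\le s/(s^2+t-1)\le2s/(s^2+t)$. The last expression decreases in $t$, so its sum over $\T$ is at most its sum over $t=1,\dots,|\T|$. That sum is at most $2s\ln(1+|\T|/s^2)$.

For the exp-concave type, let $B_t=2sI+2\gamma\sum_{t'\in\T,\,t'<t}\g_{t'}\g_{t'}^\top\preceq A_t$. For $t\in\T$, put $z_t=2\gamma\,\g_t^\top B_t^{-1}\g_t\le1$. Then
\[
2\gamma h_t\le z_t\le2\ln(1+z_t)=2\ln\frac{\det B_{t+1}}{\det B_t}.
\]
Sum over $\T$, and bound the final determinant by the arithmetic--geometric mean inequality. This gives $\sum_{t\in\T}2h_t\le\frac{2d}\gamma\ln\big(1+\frac{\gamma|\T|}{sd}\big)$. Substituting $\gamma=d/s$ completes the proof. \qed

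\end{document}
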